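# Large-Margin Classification from Gaussian-Privatized Examples: Tight Bounds via a Chebyshev Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse Weierstrass Private SGD (IWP-SGD) minimizes a smooth surrogate loss from examples released once through the Gaussian mechanism and Randomized Response. We determine how accurately any loss or algorithm can classify from this release. For data separable with margin $\gamma$ and noise variance $\sigma^2\ge1$, reaching error $\alpha$ takes $\exp(\Theta(\kappa\log(\sigma^2\kappa)))$ examples, where $\kappa=\log(1/\alpha)/\sqrt\gamma$. The lower bound holds in the plane. The upper bound is attained by IWP-SGD with a new convex loss, at a cost linear in the dimension. In fixed dimension we also find the leading constant: the minimax error is $n^{-(g_*+o(1))/\log\log n}$ with $g_*=\operatorname{arcosh}\frac{1+3\gamma}{1-\gamma}$. Finally, in high dimension, the best noninteractive locally private protocol needs $\exp(\Theta(\kappa))$ examples. This raises the exponent $\gamma^{-2/5}$ in the lower bound of Dagan and Feldman to the optimal $\gamma^{-1/2}$.

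## 1. Introduction

Under noninteractive Local Differential Privacy (LDP), each data holder publishes one randomized message and is never queried again. A simple way to keep such messages reusable is to add Gaussian noise to the features and flip the label at random. Dufraiche, Mangold, Perrot and Tommasi (2026) remove the resulting bias by inverting the Weierstrass transform. Their algorithm, IWP-SGD, targets the minimizer of a clean, strongly convex risk at rate $\tilde{\mathcal O}(1/n)$. Their main examples are the quadratic and exponential losses.

In classification, however, the loss is a choice, and the goal is a small error on clean data. A loss that controls this error must fall steeply across the margin, and steep losses are costly to debias. For the exponential loss, margin $\gamma$ and error $\alpha$, debiasing multiplies the second moment by $\exp(\sigma^2\log^2(1/\alpha)/\gamma^2)$. We ask how much of this cost comes from the loss, how much from the release, and how much from the absence of interaction.

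**Contributions.** We separate these three costs for data with a margin. Write $\kappa=\log(1/\alpha)/\sqrt\gamma$.

- We construct a convex *Chebyshev loss* for which IWP-SGD has exponent $\mathcal O(\kappa\log(\sigma^2\kappa))$ when $\sigma\ge1$. The dependence of the exponent on the margin drops from $\gamma^{-2}$ to $\gamma^{-1/2}\log(1/\gamma)$, and its dependence on $\sigma^2$ becomes logarithmic (Section 3).
- We prove a lower bound for every algorithm that uses the release (Section 4). It matches the order of the exponent at every noise level, and gives its exact constant in fixed dimension as $\alpha\to0$. IWP-SGD is within a factor $\sqrt2$ of this constant. Among learners that output a halfspace in dimension $p$, it is within a factor $1+\mathcal O(1/p+\gamma^2)$ (Section 5).
- We show that the optimal exponent over all noninteractive protocols is $\Theta(\kappa)$ in high dimension. Redesigning the release can therefore remove the logarithm and nothing more (Section 6).

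### 1.1 Related Work

**Noninteractive LDP.** The closest result is due to Dagan and Feldman (2020). For fixed $r\in(0,1)$, they show that error $1/2-\gamma^{1-r}$ requires $\exp(\Omega(\gamma^{-2r/5}))$ examples in dimension $\gamma^{-2-2r/5}$, whereas polynomially many suffice with interaction. We obtain $\exp(\Omega(\gamma^{-r/2}))$ in dimension $\gamma^{-r/2}$. Section 6 keeps their idea of swapping two moment-matched coordinates, with a different pair of distributions and a different embedding.

Zheng et al. (2017) and Wang et al. (2020) give upper bounds by approximating the derivative of a given loss uniformly. Resolving a margin $\gamma$ in this way takes degree $\Omega(1/\gamma)$. Edmonds et al. (2022) give generic learners based on factorization norms, and the upper bound of Section 6 is in the same spirit.

**Learning with Noisy Data.** Unbiased estimation of entire functions under Gaussian noise goes back at least to Stefanski (1989), and the label correction appears in Natarajan et al. (2013). Loustau and Marteau (2015) study classification with noisy features under smoothness assumptions on the densities. Brunel et al. (2021) estimate a convex support under Gaussian noise. We know of no earlier tight bound for distribution-free large-margin classification from Gaussian-noised features.

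**Polynomial Methods.** That Chebyshev polynomials of degree about $\gamma^{-1/2}$ detect a margin from one side was used by Klivans and Servedio (2008); see also Kanade and Thaler (2014). We make such a polynomial convex using a Jackson-type kernel, and control its variance after debiasing. Our lower bounds use the duality between Chebyshev extrapolation and moment matching (Wu and Yang, 2019), and the Hermite expansion of the $\chi^2$-divergence (Cai and Low, 2011).

## 2. Privacy Setting and Notations

**Notations.** Features lie in the Euclidean unit ball of $\mathbb R^p$, with $p\ge2$, and labels lie in $\{-1,1\}$. For $0<\gamma\le1/2$, let $\mathcal P_\gamma$ be the set of distributions for which some unit vector $\theta^*$ satisfies $y\,\theta^{*\top}x\ge\gamma$ almost surely. The error of a classifier $h$ is $\mathbb P(h(x)\ne y)$ on a clean example. For a target error $\alpha\le1/10$, set
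$$L=\log(1/\alpha),\qquad \kappa=L/\sqrt\gamma .$$
The letters $c,C$ denote positive absolute constants. Our exponents involve
$$g(\lambda)=2\operatorname{artanh}\sqrt\lambda=\operatorname{arcosh}\frac{1+\lambda}{1-\lambda},\qquad g_*=g\Big(\frac{2\gamma}{1+\gamma}\Big)=\operatorname{arcosh}\frac{1+3\gamma}{1-\gamma}.$$
As shown in Appendix A,
$$2\sqrt\gamma\le g(\gamma)\le g_*\le\min\{\sqrt2\,g(\gamma),\,4\sqrt\gamma\}.\tag{1}$$

**Privacy.** A randomizer $R$ is $(\epsilon,\delta)$-LDP if $\mathbb P(R(z)\in A)\le e^\epsilon\,\mathbb P(R(z')\in A)+\delta$ for all inputs $z,z'$ and events $A$. The release of Dufraiche et al. is
$$\tilde x=x+\sigma Z,\quad Z\sim\mathcal N(0,I_p),\qquad \mathbb P(\tilde y=\pm y)=\frac{1\pm\tau}2,\quad\tau=\tanh(\epsilon_y/2),\tag{2}$$
with independent noises. It is $(\epsilon_x+\epsilon_y,\delta)$-LDP for $\sigma^2=8\log(1.25/\delta)/\epsilon_x^2$ and $\epsilon_x<1$. This calibration gives $\sigma\ge1$, but we allow any $\sigma>0$.

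**Definition 2.1 (Sample complexity).** Let $n^*$ be the least $n\ge1$ such that some algorithm, given the releases (2) of $n$ independent examples, outputs a classifier of expected error at most $\alpha$ for every distribution in $\mathcal P_\gamma$. Define $n^*_{\rm lin}$ in the same way for algorithms that output a halfspace.

**IWP-SGD.** The IWP estimator of a function $F(x,y)$ is
$$\sum_{b=\pm1}\frac{1+b\tilde y/\tau}{2}\;\mathbb W^{-1}_{\sigma^2}[F(\cdot,b)](\tilde x),\qquad \mathbb W_{\sigma^2}^{-1}=\sum_{j\ge0}\frac{(-\sigma^2/2)^j}{j!}\Delta^j .\tag{3}$$
We use losses $f(y\theta^\top x)$ with $\|\theta\|\le1$, and write $\mathcal R(\theta)=\mathbb E f(y\theta^\top x)$. IWP-SGD is one pass of projected SGD with the IWP estimator of the gradient. We start it at $0$ and output the sign classifier of the average iterate.

## 3. A Loss Designed for Debiasing

The cost of debiasing depends on the growth of the loss in the complex plane. We say that an entire function $\phi$, real on $\mathbb R$, has *size $M$* if
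$$|\phi(t+z)|\le M e^{|z|^2/(8\sigma^2)}\qquad\text{for all } t\in[-1,1],\ z\in\mathbb C.$$

**Lemma 3.1 (Second moments of IWP estimators).** *Let $\|x\|,\|\theta\|\le1$.*

*(i) If $f$ has size $M$, the IWP estimator of $f(y\theta^\top x)$ is unbiased, with second moment at most $CM^2/\tau^2$.*

*(ii) If $f'$ has size $M$, the IWP estimator of $\nabla_\theta f(y\theta^\top x)$ is unbiased, with expected squared norm at most $C(1+p\sigma^2)M^2/\tau^2$.*

The proof is in Appendix B.1. To classify well, we want a convex loss of small size that is at most $1$ on $[\gamma,1]$ and of order at least $1/\alpha$ on $[-1,0]$.

**Example 1 (Exponential loss).** Take $f(t)=e^{-L(t-\gamma)/\gamma}$ and $\|\theta\|=1$. The inverse Weierstrass transform multiplies $f$ by $e^{-\sigma^2L^2/(2\gamma^2)}$. Even with clean labels, the second moment of the estimator is $f(y\theta^\top x)^2e^{\sigma^2L^2/\gamma^2}$.

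At distance $d$ from the margin, the exponential loss grows like $e^{Ld/\gamma}$. The next loss has the same drop over $[0,\gamma]$, but its polynomial part grows at most like $e^{CL\sqrt{d/\gamma}}$.

**Definition 3.2 (Chebyshev loss).** Let $T_m$ be the Chebyshev polynomial of degree $m$, let $r=\lceil\gamma^{-1/2}\rceil$, and set
$$S_m(t)=T_m\Big(\frac{1+\gamma-2t}{1-\gamma}\Big),\qquad J(t)=\frac{(1-\gamma)(1-S_r(t))}{2r^2(t-\gamma)}.$$
The polynomial $S_m^2J^4$ has degree $k=2m+4(r-1)$. The Chebyshev loss of width $s\in(0,\infty]$ is
$$f(t)=\frac1{\gamma^2}\int_t^1(u-t)\,S_m(u)^2J(u)^4\,e^{-(u-\gamma)^2/(16s^2)}\,du .$$

The factor $S_m^2$ creates the drop. The factor $J^4$ keeps the integral over $[\gamma,1]$ small. The Gaussian factor limits the growth on the negative axis, which matters only at low noise.

**Lemma 3.3 (Properties of the Chebyshev loss).** *Let $s\ge\gamma/\sqrt L$. There is an $m$ for which*
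$$L\le k\,g(\gamma)\le L+\frac{\gamma^2}{16s^2}+C\log L\tag{4}$$
*and the following hold.*

*(i) The loss $f$ is convex and nonnegative on $\mathbb R$. It is at most $1$ on $[\gamma,1]$ and at least $2/\alpha$ on $(-\infty,0]$.*

*(ii) If $\sigma\le s<\infty$, then $f'$ has size $Cs\gamma^{-2}e^{k\Lambda(s^2k)/2}$, where $\Lambda(a)=\min\{16a^{1/3},\,8+\log(1+a)\}$.*

The proof is in Appendix B.2. By (1) and (4), $\kappa/4\le k\le C\kappa$.

**Theorem 3.4 (IWP-SGD with the Chebyshev loss).** *Take $s=\max\{\sigma,\gamma/\sqrt L\}$ and the loss of Lemma 3.3, and let*
$$V=C\,\frac{(1+p\sigma^2)s^2}{\tau^2\gamma^4}\,e^{k\Lambda(s^2k)}.$$
*For $n\ge V$, IWP-SGD with step size $(Vn)^{-1/2}$ has expected error at most $\alpha$ on every distribution in $\mathcal P_\gamma$.*

*Proof.* By Lemmas 3.1 and 3.3, the gradient estimates are unbiased, with expected squared norm at most $V$. For step size $\eta$, convexity gives
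$$\mathbb E\|\theta_{t+1}-\theta^*\|^2\le\mathbb E\|\theta_t-\theta^*\|^2-2\eta\,\mathbb E[\mathcal R(\theta_t)-\mathcal R(\theta^*)]+\eta^2V .$$
Summing over $0\le t<n$ shows that the average $\bar\theta$ satisfies $\mathbb E\mathcal R(\bar\theta)\le\mathcal R(\theta^*)+\sqrt{V/n}\le2$. By Markov's inequality, its error is at most $\alpha\mathcal R(\bar\theta)/2$. ∎

## 4. A Lower Bound for Every Algorithm

The same polynomials yield two distributions with equal low-order moments, of which only one respects a margin.

**Lemma 4.1 (Chebyshev pair).** *Let $\lambda\in(0,1)$, let $k\ge0$ be an integer, and set $q=\operatorname{sech}^2(kg(\lambda)/2)\ge e^{-kg(\lambda)}$. There are probability measures $P$ on $[\lambda,1]$ and $Q$ on $[0,1]$, with the same moments up to order $k$, such that $Q(\{0\})=q$ and $P(\{\lambda\})\ge q$.*

We place copies of this pair on segments whose starting points cannot all be classified correctly.

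**Theorem 4.2 (Lower bound for the release).** *We have $n^*\ge1/(32\alpha)$. Moreover, each of the following bounds holds whenever its $k$ is at least $1$:*
$$n^*\ge\frac1{16}\Big(\frac{\sigma^2k}{16}\Big)^k,\qquad k=\Big\lfloor\frac{L-\log16}{g_*}\Big\rfloor;\tag{5}$$
$$n^*_{\rm lin}\ge\frac1{8p}\Big(\frac{\sigma^2k}{16}\Big)^k,\qquad k=\Big\lfloor\frac{L-\log(4p^2)}{g(\lambda_p)}\Big\rfloor,\qquad\lambda_p=\frac{p\gamma}{(p-1)\sqrt{1-\gamma^2}+\gamma}.\tag{6}$$
*These bounds hold even if the labels are released without noise.*

*Sketch of proof.* A reference distribution puts $P$ on every segment. Replacing $P$ by $Q$ on any one segment preserves separability and all low-order moments, so the learner cannot detect the change. It must then misclassify the starting point of some segment. Appendix C gives the proofs of Lemma 4.1 and Theorem 4.2.

## 5. The Sample Complexity of the Release

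The two preceding theorems give exponents of the same order at every noise level.

**Theorem 5.1 (All noise levels).** *Let $\alpha\le2^{-10}$ and $\mathcal E=L+\kappa\log\big(1+(\sigma^2\kappa)^{1/3}\big)$. Then*
$$e^{c\mathcal E}\le n^*\le n^*_{\rm lin}\le\frac{p}{\tau^2\gamma^2}\,e^{C\mathcal E},$$
*and IWP-SGD with the Chebyshev loss attains the upper bound.*

The proof is in Appendix D.1. The exponent has three regimes, and the privacy calibration of Section 2 falls in the last one.

| Noise variance | Order of $\mathcal E$ |
|---|---|
| $\sigma^2\le\gamma^2/L$ | $L$ |
| $\gamma^2/L\le\sigma^2\le\sqrt\gamma/L$ | $(\sigma L^2/\gamma)^{2/3}$ |
| $\sigma^2\ge\sqrt\gamma/L$ | $\dfrac{L}{\sqrt\gamma}\log\Big(1+\dfrac{\sigma^2L}{\sqrt\gamma}\Big)$ |

In that regime we can also identify the constant.

**Theorem 5.2 (Exact exponent).** *Fix $p\ge2$, $\tau>0$ and $\sigma_0>0$. Let $\alpha\to0$. The following hold uniformly over $\gamma\le1/2$ and $\sigma\ge\sigma_0$.*

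*(i) The optimal exponent is*
$$\log n^*=(1+o(1))\,\frac{L\log(\sigma^2\kappa)}{g_*}.$$

*(ii) For algorithms that output a halfspace,*
$$(1-o(1))\,\frac{L\log(\sigma^2\kappa)}{g(\lambda_p)}\le\log n^*_{\rm lin}\le(1+o(1))\,\frac{L\log(\sigma^2\kappa)}{g(\gamma)}.$$
*IWP-SGD attains the upper bound, and $g(\lambda_p)/g(\gamma)=1+\mathcal O(1/p+\gamma^2)$.*

*Sketch of proof.* Only the upper bound in (i) needs a new algorithm. It keeps all directions of small debiased risk and predicts with the midpoint of their scores. A mistake then forces some retained direction to have margin at most $-\gamma$, instead of at most $0$. This doubles the distance over which the polynomial grows. The full proof is in Appendix D.2.

With all other parameters fixed, inverting (i) shows that the minimax expected error from $n$ releases is
$$n^{-(g_*+o(1))/\log\log n}.$$
Thus no algorithm attains a polynomial rate for the classification error, even on separable data in the plane.

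## 6. Beyond the Gaussian Mechanism

In a general noninteractive protocol, each user applies an arbitrary $(\epsilon,\delta)$-LDP randomizer. It may depend on the user, the task and public randomness, but not on the other messages.

**Theorem 6.1 (Lower bound for all noninteractive protocols).** *Let $\gamma\le1/6$ and $p\ge4$. For an integer $k\ge0$, set $\beta=2^{-k}+4e^{-(p-2)/128}$. Every noninteractive $(\epsilon,\delta)$-LDP protocol with $n$ users has worst-case expected error over $\mathcal P_\gamma$ at least*
$$\frac12\operatorname{sech}^4(4k\sqrt\gamma)\Big(1-2n\delta-(e^\epsilon-1)\sqrt{2e^\epsilon n\beta}\Big).$$

*Sketch of proof.* We hide $P\otimes Q$ and $Q\otimes P$ in a random plane and lift them to the sphere. Spherical harmonics of low degree cannot separate them, because their moments agree. Those of high degree are damped by the random choice of the plane. The full proof is in Appendix E.1.

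**Corollary 6.2 (The optimal noninteractive exponent).** *Let $\gamma\le1/6$, $p\ge4$ and $\epsilon\le1$.*

*(i) If $n\delta\le1/8$, error $\alpha$ requires $n\ge c\,\epsilon^{-2}e^{c\min\{p,\kappa\}}$.*

*(ii) If $0<\eta<1/2$ and $n\delta\le\eta/4$, error $1/2-\eta$ requires $n\ge c\,\eta^2\epsilon^{-2}e^{c\min\{p,\sqrt{\eta/\gamma}\}}$.*

*(iii) Some noninteractive $(\epsilon,0)$-LDP protocol reaches error $\alpha$ with $n\le p\,\epsilon^{-2}e^{C\kappa}$.*

The proof is in Appendix E.2. For $\kappa\le p\le e^{\kappa}$, the optimal sample size is therefore $\epsilon^{-2}e^{\Theta(\kappa)}$, up to constant factors. The release (2) loses exactly a factor of order $\log(\sigma^2\kappa)$ in the exponent. In return, it sends only $p+1$ numbers and does not depend on $\gamma$ or $\alpha$.

## 7. Conclusion

For large-margin classification, the choice of loss accounts for most of the cost of debiasing. With the Chebyshev loss, IWP-SGD has an exponent of optimal order for its release. In high dimension, that exponent is within a logarithmic factor of the best noninteractive protocol.

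We have not determined the exact constant at low noise, in growing dimension, or for general mechanisms. We also do not give an efficient implementation of the algorithm in Theorem 5.2(i).

## A. Definitions and Theorems

**Chebyshev polynomials.** For $d\ge0$, let
$$G(d)=2\operatorname{arsinh}\sqrt{\frac d{1-\gamma}}=\operatorname{arcosh}\Big(1+\frac{2d}{1-\gamma}\Big).$$
This function is increasing and concave, with $G(0)=0$, $G(\gamma)=g(\gamma)$ and $G(2\gamma)=g_*$. Since $\gamma\le1/2$,
$$G(d)\le2\operatorname{arsinh}\sqrt{2d}\le\min\{2\sqrt{2d},\ \log(2+8d)\}.\tag{7}$$
Together with the concavity of $\operatorname{arsinh}$ and $\operatorname{artanh}u\ge u$, this gives (1).

We have $|S_m|\le1$ on $[\gamma,1]$ and $S_m(\gamma-d)=\cosh(mG(d))$. Bernstein's inequality states that a polynomial $\Pi$ of degree at most $k$, bounded by $1$ on $[\gamma,1]$, satisfies
$$|\Pi(z)|\le\exp\Big(k\operatorname{arcosh}\frac{|z-\gamma|+|z-1|}{1-\gamma}\Big)\le e^{kG(|z-\gamma|)},\qquad z\in\mathbb C.\tag{8}$$

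**Hermite polynomials.** Let $H_j=e^{-\partial^2/2}[z^j]$. Then $e^{az-a^2/2}=\sum_ja^jH_j(z)/j!$, and $\mathbb E[H_i(N)H_j(N)]=j!\,\mathbf 1_{i=j}$ for $N\sim\mathcal N(0,1)$.

**The sphere.** All $L^2$ norms on $\mathbb S^{p-1}$ use the uniform probability measure. We need three classical facts; see Atkinson and Han (2012, Chapter 2) for the first two.

- **(S1)** A polynomial $\pi$ of degree at most $k$ satisfies $\sup_{\mathbb S^{p-1}}\pi^2\le\binom{p+k}k\|\pi\|_2^2$.
- **(S2)** Let $p\ge3$, and let $X,X'$ be random unit vectors whose joint law is invariant under orthogonal maps. If $\psi=\sum_j\psi_j$ is the decomposition of $\psi\in L^2$ into spherical harmonics, the Funk–Hecke formula gives
$$\mathbb E[\psi(X)\psi(X')]=\sum_j\mathbb E[\Gamma_j(X^\top X')]\,\|\psi_j\|_2^2 .$$
Here $\Gamma_j(t)=\mathbb E(t+i\sqrt{1-t^2}\,\zeta)^j$, and $\zeta$ is a coordinate of a uniform point of $\mathbb S^{p-2}$.
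- **(S3)** A coordinate of a uniform point of $\mathbb S^{d-1}$ exceeds $t$ in absolute value with probability at most $2e^{-dt^2/2}$.

**Divergences.** We use $\mathrm{KL}\le\chi^2$ and Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

## B. The Chebyshev Loss

### B.1 Second Moments – Proof of Lemma 3.1

The two weights in (3) are independent of $\tilde x$. They have means $\mathbf 1_{b=y}$, and their absolute values sum to $1/\tau$. It therefore suffices to study $\mathbb W_{\sigma^2}^{-1}$ applied to $\phi(\theta^\top x)$ and to $x\phi(\theta^\top x)$, where $\phi$ has size $M$. We take $\phi(t)=f(bt)$ for (i) and $\phi(t)=bf'(bt)$ for (ii).

Choose an orthonormal basis with $\theta=\|\theta\|e_1$, and write $Z=Z_1e_1+Z_\perp$. The entire function $\phi(\theta^\top x+\sigma\|\theta\|z)=\sum_ja_jz^j$ is bounded by $Me^{|z|^2/8}$. Thus $|a_0|\le M$, and Cauchy's estimate on the circle of radius $2\sqrt j$ gives
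$$j!\,a_j^2\le M^2j!\,(e/4j)^j\le eM^2\sqrt j\,4^{-j},\qquad j\ge1.\tag{9}$$

In the variable $Z$, the operator $\mathbb W_{\sigma^2}^{-1}$ is $e^{-\Delta/2}$. Applying it term by term gives the two estimators
$$\sum_ja_jH_j(Z_1)\qquad\text{and}\qquad(x+\sigma Z_\perp)\sum_ja_jH_j(Z_1)+\sigma e_1\sum_ja_jH_{j+1}(Z_1).$$
To justify this rearrangement, note that the absolute values of the terms of $H_j(z)$ sum to at most $\mathbb E(|z|+|N|)^j$. Cauchy's estimate at radius $3\rho/2$ gives $\sum_j|a_j|\rho^j\le3Me^{9\rho^2/32}$. Since $9/32<1/2$, the double series converge absolutely.

By (9), both series also converge in $L^2$. By orthogonality, their means are $a_0=\phi(\theta^\top x)$ and $xa_0$. Their second moments are at most $CM^2$ and $C(1+p\sigma^2)M^2$. ∎

### B.2 Shape and Growth – Proof of Lemma 3.3

**Shape.** We have $f''\ge0$ and $f(1)=f'(1)=0$. Hence $f$ is convex, nonnegative, and nonincreasing on $(-\infty,1]$.

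For $t=\gamma+(1-\gamma)\sin^2\varphi$, we have $J(t)=\big(\frac{\sin r\varphi}{r\sin\varphi}\big)^2$. So $0\le J(t)\le\min\{1,\gamma/(t-\gamma)\}$ on $[\gamma,1]$, and
$$f(\gamma)\le\gamma^{-2}\int_0^\infty u\min\{1,\gamma/u\}^4\,du=1 .$$

For $t=\gamma-(1-\gamma)\sinh^2\varphi$, we have $J(t)=\big(\frac{\sinh r\varphi}{r\sinh\varphi}\big)^2\ge1$. Put $b=mg(\gamma)$ and $\eta=1/(1+b)$. By concavity of $G$, we have $S_m\ge\frac12e^{(1-\eta)b}\ge\frac12e^{b-1}$ on $[0,\eta\gamma]$. Restricting the integral to this interval gives
$$f(0)\ge\frac{\exp\big(2b-\gamma^2/(16s^2)\big)}{60(1+b)^2}.$$
Let $m$ be the least integer for which the right-hand side is at least $2/\alpha$. Since $\gamma^2/s^2\le L$ and $g(\gamma)\le2$,
$$L\le2b\le L+\gamma^2/(16s^2)+C\log L .$$
By (1), $2b\le kg(\gamma)\le2b+16$. This proves (4) and (i).

**Growth.** Write $z=\gamma+u+iw$ and $\rho=|z-\gamma|$. Applying (8) to $S_m^2J^4$, and then (7), gives
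$$|f''(z)|\le\gamma^{-2}e^{kG(\rho)-\rho^2/(16s^2)}\,e^{w^2/(8s^2)}\le\gamma^{-2}e^{A}\,e^{-\rho^2/(32s^2)}\,e^{w^2/(8s^2)},$$
where
$$A=\max_{\rho\ge0}\Big\{2k\operatorname{arsinh}\sqrt{2\rho}-\frac{\rho^2}{32s^2}\Big\}.$$
Integrate $f''$ from $1$ to $z$, first horizontally and then vertically. This yields $|f'(z)|\le Cs\gamma^{-2}e^Ae^{w^2/(8s^2)}$. Since $s\ge\sigma$, the function $f'$ has size $Cs\gamma^{-2}e^A$.

It remains to bound $A$. With $a=s^2k$, the maximizer satisfies $\rho=16a\sqrt{2/(\rho(1+2\rho))}$. Hence $\rho\le\min\{4\sqrt a,\,8a^{2/3}\}$. By (7),
$$2A\le k\min\{16a^{1/3},\ 2\log(2+32\sqrt a)\}\le k\Lambda(a).\qquad∎$$

## C. The Lower Bound for the Release

### C.1 Moment Matching – Proof of Lemma 4.1

For $k=0$, take $P=\delta_\lambda$ and $Q=\delta_0$. Otherwise, let
$$t_j=\lambda+(1-\lambda)\sin^2\frac{\pi j}{2k},\qquad \ell_j=\prod_{i\ne j}\frac{t_i}{t_i-t_j},\qquad0\le j\le k .$$
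The number $\ell_j$ has sign $(-1)^j$, and $\ell_0\ge1$. Lagrange interpolation gives $\pi(0)=\sum_j\ell_j\pi(t_j)$ for every polynomial $\pi$ of degree at most $k$.

Apply this to the constant $1$ and to $T_k\big(\frac{1+\lambda-2t}{1-\lambda}\big)$, which equals $(-1)^j$ at $t_j$. We obtain $\sum_j\ell_j=1$ and $\sum_j|\ell_j|=\cosh(kg(\lambda))$. Hence $\sum_{j\text{ even}}\ell_j=1/q$, and the measures
$$P=q\sum_{j\text{ even}}\ell_j\delta_{t_j},\qquad Q=q\,\delta_0+q\sum_{j\text{ odd}}|\ell_j|\delta_{t_j}$$
have the required properties. ∎

### C.2 Conflicting Segments – Proof of Theorem 4.2

**Geometry.** We use $d$ unit vectors $w_i$ and $d$ affine maps $z_i$ from $[0,1]$ to the unit ball, with two properties.

- **(a)** We have $w_i^\top z_i(t)\ge\gamma$ for all $t$, and $w_i^\top z_j(t)\ge\gamma$ for $j\ne i$ and $t\ge\lambda$.
- **(b)** Every allowed classifier errs on at least one of the $2d$ examples $(yz_i(0),y)$.

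For arbitrary classifiers, take $d=2$ and $\lambda=2\gamma/(1+\gamma)$. In a coordinate plane, set
$$w_{1}=(\tfrac{\sqrt3}2,\tfrac12),\qquad w_{2}=(\tfrac{\sqrt3}2,-\tfrac12),\qquad v_0=(0,2\gamma),$$
$$z_1(t)=(1-t)v_0+tw_2,\qquad z_2(t)=-(1-t)v_0+tw_1 .$$
Then $w_i^\top z_i(t)=(1-t)\gamma+t/2$, and $w_i^\top z_j(t)=t-(1-t)\gamma$ for $j\neq i$. This gives (a). Property (b) holds because $z_1(0)=-z_2(0)$.

For halfspaces, take $d=p$ and $\lambda=\lambda_p$. Let $e$ be a unit vector, and let $u_1,\dots,u_p$ be unit vectors forming a regular simplex centered at $0$ in $e^\perp$. Set
$$w_i=\sqrt{1-\gamma^2}\,e+\gamma u_i,\qquad z_i(t)=(1-t)u_i+te .$$
Property (a) follows from $u_i^\top u_j=-1/(p-1)$. A halfspace with normal $\theta$ that is correct on all $2p$ examples has $\theta^\top u_i>0$ for all $i$. This contradicts $\sum_iu_i=0$, so (b) holds.

**Distributions.** Let $P$ be supported on $[\lambda,1]$, and let $Q$ be supported on $[0,1]$ with $Q(\{0\})=q$. For $0\le i\le d$, define $\mathcal D_i$ as follows. Draw $j\in\{1,\dots,d\}$ and $y\in\{-1,1\}$ uniformly. Draw $t\sim Q$ if $j=i$, and $t\sim P$ otherwise. Output $(yz_j(t),y)$. By (a), all these distributions are in $\mathcal P_\gamma$.

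Let $\mathbb P_i$ be the law of the $n$ releases under $\mathcal D_i$. Suppose that
$$\mathrm{TV}(\mathbb P_i,\mathbb P_0)\le\frac1{2d}\qquad\text{for all } i.\tag{10}$$
By (b), there is an $i\ge1$ such that, with $\mathbb P_0$-probability at least $1/d$, the output errs on one of the two examples $(yz_i(0),y)$. Under $\mathbb P_i$, this has probability at least $1/(2d)$. Each of these examples has $\mathcal D_i$-mass at least $q/(2d)$. So the expected error under $\mathcal D_i$ is at least $q/(4d^2)$.

First take $d=2$, $P=\delta_1$ and $Q=q\delta_0+(1-q)\delta_1$ with $q=1/(2n)$. The total variation in (10) is at most $nq/2=1/4$. This proves $n^*\ge1/(32\alpha)$.

**Indistinguishability.** Now let $k=\lfloor(L-\log(4d^2))/g(\lambda)\rfloor\ge1$, and take the pair of Lemma 4.1 of order $k-1$. Then $q>e^{-kg(\lambda)}\ge4d^2\alpha$. To prove (5) and (6), it suffices to establish (10) when
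$$1\le n\le\frac1{8d}\Big(\frac{\sigma^2k}{16}\Big)^k .$$
This condition implies $\sigma^2k\ge16$.

Reveal $j$ and $y$ to the learner. A release then has the same law under $\mathcal D_i$ and $\mathcal D_0$ unless $j=i$. In that case, only the component of $\tilde x$ along the segment is informative. After scaling by $1/\sigma$ and centering, it is $a+N$, where $N\sim\mathcal N(0,1)$ and $a$ is an affine function of $t$. As the segment has length at most $2$,
$$\mathbb E_Pa=0,\qquad\mathbb E_Pa^2\le\sigma^{-2},\qquad|a|\le2/\sigma .$$

By Jensen's inequality, $\mathbb E_Pe^{az-a^2/2}\ge e^{-1/(2\sigma^2)}$ for every real $z$. The Hermite expansion therefore bounds the $\chi^2$-divergence between the two laws of $a+N$ by
$$e^{1/(2\sigma^2)}\sum_{l\ge k}\frac{(\mathbb E_Qa^l-\mathbb E_Pa^l)^2}{l!}\le4e^{9/(2\sigma^2)}\Big(\frac{4e}{\sigma^2k}\Big)^k\le4\Big(\frac{16}{\sigma^2k}\Big)^k .$$
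The last step uses $\sigma^{-2}\le k/16$ and $4e^{41/32}<16$. Thus
$$\mathrm{KL}(\mathbb P_i\|\mathbb P_0)\le\frac{4n}d\Big(\frac{16}{\sigma^2k}\Big)^k\le\frac1{2d^2},$$
and Pinsker's inequality gives (10). ∎

## D. Matching the Bounds

### D.1 All Noise Levels – Proof of Theorem 5.1

**Upper bound.** We have $k\le C\kappa$ and $\Lambda(a)\le C\log(1+a^{1/3})$. Hence $k\Lambda(s^2k)\le C\mathcal E'$, where $\mathcal E'=\kappa\log(1+(s^2\kappa)^{1/3})$. If $s=\sigma$, then $\mathcal E'\le\mathcal E$. If $s=\gamma/\sqrt L$, then $\mathcal E'\le\kappa(s^2\kappa)^{1/3}=L\le\mathcal E$.

The prefactor in Theorem 3.4 is at most $Cp\tau^{-2}\gamma^{-2}(1+s/\gamma)^4$. Since $s/\gamma\le s\kappa^2=\big(\kappa(s^2\kappa)^{1/3}\big)^{3/2}$, Bernoulli's inequality gives $\log(1+s/\gamma)\le\frac32\mathcal E'$. The upper bound follows.

**Lower bound.** Theorem 4.2 and $\alpha\le2^{-10}$ give $\log n^*\ge L/2\ge\log16$. Set $a=\sigma^2\kappa$ and $R=\min\{1,(a/512)^{2/3}\}$.

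If $R<2\gamma$, then $\kappa a^{1/3}=8\kappa\sqrt R\le12L$. So $\mathcal E\le13L$, and we are done.

Otherwise, restrict the features to the ball of radius $R$. After rescaling, this is the same problem with margin $\gamma/R\le1/2$ and noise $\sigma/R$. By (1), its degree in (5) satisfies $k\ge\lfloor\kappa\sqrt R/8\rfloor\ge\kappa\sqrt R/16$, because $\kappa\sqrt R\ge\sqrt2L\ge8$. Therefore
$$2\log n^*\ge\log(16n^*)\ge\frac{\kappa\sqrt R}{16}\log\max\Big\{2,\frac a{256}\Big\}\ge c\,\kappa\log(1+a^{1/3}).$$
Together with $\log n^*\ge L/2$, this proves the claim. ∎

### D.2 The Exact Constant – Proof of Theorem 5.2

As $\alpha\to0$, both $\kappa$ and $\sigma^2\kappa$ tend to infinity uniformly. Every degree $k$ below is of order $\kappa$, so $\log(\sigma^2k)=\log(\sigma^2\kappa)+\mathcal O(1)$.

The two lower bounds then follow from (5) and (6). For the upper bound in (ii), eventually $s=\sigma$, and (4) gives $k=(1+o(1))L/g(\gamma)$. The prefactor in Theorem 3.4 has logarithm $\mathcal O(\log(\sigma^2\kappa))$, which is negligible.

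Next, $\gamma\le\lambda_p\le3/4$ and $\lambda_p/\gamma=1+\mathcal O(1/p+\gamma^2)$. Since $\lambda g'(\lambda)/g(\lambda)$ is bounded on $(0,3/4]$, the same estimate holds for $g(\lambda_p)/g(\gamma)$. It remains to prove the upper bound in (i).

**Estimating the risk.** Set
$$\eta=\frac1L,\qquad k=\Big\lceil\frac{L+\log24+p\log(3/\eta)}{(1-\eta)g_*}\Big\rceil=(1+o(1))\frac L{g_*},\qquad f=\frac{1+S_k}2 .$$
The polynomial $f$ is nonnegative on $[-1,1]$ and at most $1$ on $[\gamma,1]$. By (7) and (8), $|f(t+z)|\le(14+8|z|)^k$ for $t\in[-1,1]$. The function $(14+8\rho)^ke^{-\rho^2/(8\sigma^2)}$ decreases for $\rho\ge2\sigma\sqrt k$. So $f$ has size $M=(14+16\sigma\sqrt k)^k$.

Let $\hat{\mathcal R}(\theta)$ be the average of the $n$ IWP loss estimators. The difference $\hat{\mathcal R}-\mathcal R$ is a polynomial of degree at most $k$ in $\theta$. By (S1) and Lemma 3.1(i),
$$\mathbb E\sup_{\|\theta\|=1}|\hat{\mathcal R}(\theta)-\mathcal R(\theta)|^2\le\frac{C\,2^{p+k}M^2}{\tau^2n}.$$
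Take $n=\lceil C2^{p+k+1}M^2/(\tau^2\alpha)\rceil$. Then $\log n=(1+o(1))L\log(\sigma^2\kappa)/g_*$. With probability at least $1-\alpha/2$, the supremum is at most $1$. We work on this event.

**The classifier.** The compact set $\mathcal V=\{\theta:\|\theta\|=1,\ \hat{\mathcal R}(\theta)\le2\}$ contains $\theta^*$, and $\mathcal R\le3$ on $\mathcal V$. The algorithm outputs
$$h(x)=\operatorname{sign}\Big(\max_{\theta\in\mathcal V}\theta^\top x+\min_{\theta\in\mathcal V}\theta^\top x\Big),$$
or an arbitrary classifier if $\mathcal V$ is empty.

The set $K=\operatorname{conv}(\mathcal V-\mathcal V)$ is the unit ball of a norm on its span, and $\mathcal V$ lies in a translate of $K$. By the volume argument, there is a set $\mathcal V_0\subset\mathcal V$ of at most $(3/\eta)^p$ points with $\mathcal V\subset\mathcal V_0+\eta K$.

Suppose $h$ errs on an example with $y\theta^{*\top}x\ge\gamma$. Let $t_+$ and $t_-$ be the maximum and minimum of $y\theta^\top x$ over $\mathcal V$. Then $t_+\ge\gamma$ and $t_++t_-\le0$. So $t_-\le-\gamma$ and $t_+-t_-\le2|t_-|$. Some $\theta\in\mathcal V_0$ therefore satisfies
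$$y\theta^\top x\le t_-+\eta(t_+-t_-)\le(1-2\eta)t_-\le\gamma-2(1-\eta)\gamma .$$
By concavity of $G$, the loss at such a point is at least $\frac14e^{(1-\eta)kg_*}$. Markov's inequality and a union bound over $\mathcal V_0$ show that the error of $h$ is at most
$$12\,(3/\eta)^p\,e^{-(1-\eta)kg_*}\le\alpha/2 .$$
Adding the failure probability gives expected error at most $\alpha$. ∎

## E. General Noninteractive Protocols

### E.1 A Hidden Plane – Proof of Theorem 6.1

**Distributions.** Take the pair of Lemma 4.1 with $\lambda=6\gamma/(1+3\gamma)$. Push it forward by $t\mapsto-\gamma+t(\gamma+1/3)$, which sends $0,\lambda,1$ to $-\gamma,\gamma,1/3$, and keep the names $P,Q$. By (1) at margin $3\gamma$, we have $g(\lambda)\le7\sqrt\gamma$. Hence $q^2\ge\operatorname{sech}^4(4k\sqrt\gamma)$.

The measures $\nu_1=P\otimes Q$ and $\nu_2=Q\otimes P$ are supported in the planar disc of radius $1/2$. They agree on polynomials of degree at most $k$.

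Let $U$ be a uniformly random orthogonal matrix. For $z$ in that disc, let $\mu_z^U$ be the law of $U(z,\sqrt{1-\|z\|^2}\,\xi)$, with $\xi$ uniform on $\mathbb S^{p-3}$. Define $\mathcal D_i^U$ by drawing $z\sim\nu_i$, then $v\sim\mu^U_z$, then a uniform label $y$, and setting $x=yv$. This distribution has margin $\gamma$ along the $i$-th column of $U$.

The measure $\nu_1$ has mass at least $q^2$ at $(\gamma,-\gamma)$, and $\nu_2$ has mass at least $q^2$ at the opposite point. Also, $\mu^U_{-z}$ is the image of $\mu_z^U$ under $v\mapsto-v$. These two components thus consist of the same features with opposite labels. For every $U$ and every classifier, the errors under $\mathcal D_1^U$ and $\mathcal D_2^U$ sum to at least $q^2$.

The worst-case expected error is therefore at least $\frac{q^2}2(1-\mathrm{TV})$. Here $\mathrm{TV}$ is the distance between the two joint laws of $U$ and the transcript.

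**One test function.** For a bounded measurable $\psi$ on the sphere, let $A_z\psi=\int\psi\,d\mu_z^U$. We claim that
$$\mathbb E_U\Big(\int A_z\psi\;d(\nu_1-\nu_2)(z)\Big)^2\le4\beta\,\|\psi\|_2^2 .\tag{11}$$

Split $\psi=\psi_{\le k}+\psi_{>k}$ by harmonic degree. The function $A_z\psi_{\le k}$ is a polynomial of degree at most $k$ in $z$, because odd powers of $\sqrt{1-\|z\|^2}$ vanish when we average over $\xi$. It contributes nothing to (11).

Let $X,X'$ be conditionally independent draws from $\mu_z^U$ given $U$. Their joint law is orthogonally invariant, and $|X^\top X'|\le\frac14+|\xi^\top\xi'|$. By (S3), both $|\xi^\top\xi'|$ and the variable $|\zeta|$ in (S2) are at most $1/8$, except with probability $4e^{-(p-2)/128}$.

On that event, with $t=X^\top X'$, we have $|t+i\sqrt{1-t^2}\,\zeta|^2\le10/64<1/4$. Off that event, this modulus is at most $1$. So $|\mathbb E\Gamma_j(X^\top X')|\le\beta$ for $j>k$, and (S2) gives
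$$\mathbb E_U(A_z\psi_{>k})^2=\mathbb E[\psi_{>k}(X)\psi_{>k}(X')]\le\beta\|\psi\|_2^2 .$$
Minkowski's inequality yields (11).

**Removing $\delta$.** This step is standard; compare Bun et al. (2018). Condition on the public randomness. For each randomizer, let $\rho$ be its output law on a fixed input. On any other input, clip the output measure between $e^{-\epsilon}\rho$ and $e^\epsilon\rho$. By privacy, this removes mass at most $\delta$ and adds mass at most $\delta$.

Restore total mass $1$ by taking a convex combination with the upper or lower bounding measure. The new law is within $\delta$ of the old one in total variation, and its density with respect to $\rho$ lies in $[e^{-\epsilon},e^\epsilon]$. Doing this for all users changes $\mathrm{TV}$ by at most $2n\delta$.

**The transcript.** For a modified randomizer, let $r_o(v)$ be the density of the message $o$ on input $(yv,y)$, averaged over $y$. Then $r_o\ge e^{-\epsilon}$ and $|r_o-1|\le e^\epsilon-1$. Apply (11) to $\psi=r_o-1$ and integrate over $o\sim\rho$. The $\chi^2$-divergence between the two laws of this message has mean at most $4\beta e^\epsilon(e^\epsilon-1)^2$ over $U$.

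Given $U$, the messages are independent. So the KL-divergence between the joint laws is at most $n$ times this quantity. Pinsker's inequality gives
$$\mathrm{TV}\le2n\delta+(e^\epsilon-1)\sqrt{2e^\epsilon n\beta}.\qquad∎$$

### E.2 Optimal Exponent – Proof of Corollary 6.2

For $\epsilon\le1$, the two subtracted terms in Theorem 6.1 sum to at most $D=2n\delta+5\epsilon\sqrt{n\beta}$.

(i) Take $k=\lfloor(L-\log4)/(16\sqrt\gamma)\rfloor$. Since $\operatorname{sech}u\ge e^{-u}$, we have $\operatorname{sech}^4(4k\sqrt\gamma)\ge4\alpha$. Error at most $\alpha$ forces $D\ge1/2$, so $n\ge c/(\epsilon^2\beta)$.

(ii) Take $k=\lfloor\sqrt{\eta/(32\gamma)}\rfloor$. Since $\operatorname{sech}^4u\ge1-2u^2$, we have $\operatorname{sech}^4(4k\sqrt\gamma)\ge1-\eta$. Error at most $1/2-\eta$ forces $D\ge\eta$, so $n\ge c\eta^2/(\epsilon^2\beta)$.

In both cases, the claim follows from $1/\beta\ge c\,e^{c\min\{p,k\}}$.

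(iii) Use Lemma 3.3 with $s=\infty$, so that $f'(t)=\sum_{j\le k+1}a_jt^j$. By Parseval's identity and (8),
$$\sum_ja_j^2\le\max_{|z|=1}|f'(z)|^2\le e^{C\kappa}.$$
For $v=yx$, define
$$\Phi(v)=(k+2)^{-1/2}\big(v,\,v^{\otimes2},\dots,v^{\otimes(k+2)}\big),$$
which has norm at most $1$. For $\|\theta\|\le1$, each coordinate of the gradient $f'(\theta^\top v)v$ is a linear form in $\Phi(v)$, of squared norm at most $(k+2)\sum_ja_j^2$.

We privatize $\Phi(v)$ with a Gaussian version of the halfspace randomizer of Duchi et al. (2018). The user rounds $\Phi(v)$ without bias to a unit vector $u=\pm\Phi(v)/\|\Phi(v)\|$ and draws a standard Gaussian vector $Z$. The message consists of $Z$ and the $\epsilon$-Randomized Response $b$ of $\operatorname{sign}(Z^\top u)$. It is $(\epsilon,0)$-LDP.

The vector $\hat\Phi=\sqrt{\pi/2}\;bZ/\tanh(\epsilon/2)$ has mean $\Phi(v)$, and $\mathbb E(w^\top\hat\Phi)^2\le C\|w\|^2/\epsilon^2$ for every $w$. It gives unbiased gradients at every $\theta$, with expected squared norm at most $p\,\epsilon^{-2}e^{C\kappa}$. The SGD argument of Theorem 3.4 completes the proof. ∎
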